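# A Tight Approximation Rate for Item-wise Greedy Assortments in Diversified Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diversified multinomial logit (DMNL) bandit of Ann, Hwang and Oh (2026), assortments are built greedily, one item at a time. This construction is reported to earn a $1-\frac1{e+1}$ fraction of the optimal reward for all parameter values. We determine its true rate. Suppose that the diversity score and its weight lie in $[0,1]$, and let $r$ be the optimal purchase probability. With assortments of size $K$, the worst-case rate is
$$\frac{e-1}{e-r}+O(1/K).$$
For large assortments, the reported constant can therefore be improved when $r>1/e$, and it is false when $r<1/e$. Over all $r$, the rate tends to $1-1/e$, although the reward is not submodular. The hard instances are explicit coverage functions. The matching guarantee comes from a potential argument that tracks relevance and diversity separately. On a perturbation of the hard instances, the algorithm OFU-DMNL has linear approximate regret at any factor above the limiting rate.

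## 1. Introduction

A platform that displays several items at once wants them to be both relevant and varied. Ann, Hwang and Oh (2026) model this with a multinomial logit (MNL) choice rule in which a submodular diversity score weakens the outside option. Sorting items by relevance is then no longer optimal. Their algorithm, OFU-DMNL, instead adds the item with the largest estimated gain until the assortment is full.

The approximation rate of this construction sets the benchmark against which regret is measured. Theorem 1 of Ann et al. asserts a rate of about $0.881$, which they round down to $1-\frac1{e+1}\approx0.731$. It is asserted for arbitrary parameters, and the gain over the classical $1-1/e$ is attributed to the MNL structure. We ask how much that structure really gives.

Their argument does not settle the question. It applies the theorem of Nemhauser, Wolsey and Fisher (1978) to the log-odds of a purchase. That theorem needs a nonnegative function, whereas the log-odds equal $-\infty$ on the empty set. Nor can the theorem be applied to the odds or to the reward, since neither is submodular in general: a relevant item and a diverse item are complements.

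Our contributions are the following.

- **Hard instances.** We construct instances on which greedy obtains only a $1-1/e+O(1/K)$ fraction of the optimal odds (Theorem 1). The reported rate already fails with three items (Example 1).
- **Matching guarantee.** Greedy always obtains a $(1-1/e)\big(\frac{K-1}{K+1}\big)^2$ fraction of the optimal odds (Theorem 2). This gives the tight rate $\frac{e-1}{e-r}+O(1/K)$ at every optimal purchase probability $r$ (Corollary 1).
- **Role of boundedness.** Under the unit-norm assumption of the regret analysis of Ann et al., the constant $1-\frac1{e+1}$ is valid. For $K\ge2$, however, it is also attained by ignoring diversity (Proposition 1).
- **Regret lower bound.** The limit of Corollary 1 also applies to OFU-DMNL, even for strictly submodular diversity functions (Theorem 3).

## 2. Related Work

**Contextual MNL bandits.** Lee and Oh (2024, 2025) give nearly optimal regret bounds and online confidence sets for the standard MNL model. The weight of the outside option matters in this literature. Chen and Wang (2017) in effect take it to be of order $K$, so that the purchase probability stays away from one, and Lee and Oh (2024) allow any value. Our results cover all such weights. The DMNL model, the item-wise construction and OFU-DMNL are due to Ann et al. (2026).

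**Greedy maximization beyond submodularity.** Das and Kempe (2011) and Bian et al. (2017) analyze greedy through the submodularity ratio. Their guarantees never exceed that ratio, which can be as small as $1/e$ for our objective. Santiago and Yoshida (2020) treat products of monotone set functions. Sviridenko, Vondrák and Ward (2017) treat sums of a submodular and a modular function, using algorithms other than greedy. We know of no earlier tight analysis of greedy for the DMNL objective.

**Techniques.** Our hard instances extend the standard row-and-column example for greedy coverage. Accounting for the overlap between the greedy and optimal sets goes back to Conforti and Cornuéjols (1984). Continuous descriptions of a greedy run are used for knapsack constraints by Feldman, Nutov and Shoham (2020) and by Kulik, Schwartz and Shachnai (2021).

## 3. Preliminaries

### 3.1 Notations and Definitions

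We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $\|\mathbf z\|_{\mathbf H}=\sqrt{\mathbf z^\top\mathbf H\mathbf z}$. For $g:2^{[N]}\to\mathbb R$, let $g(i\mid S)=g(S\cup\{i\})-g(S)$.

The function $g$ is *monotone* if these gains are nonnegative. It is *submodular* if $g(i\mid S')\le g(i\mid S)$ whenever $S\subseteq S'$ and $i\notin S'$. Following Ann et al., it is *$\omega$-strict submodular* if, in addition, $g(i\mid S')\le(1-\omega)g(i\mid S)$ for all such sets with $g(S)\ne g(S')$.

### 3.2 Problem Setting

**DMNL model.** Item $i\in[N]$ has a feature vector $\mathbf x_i\in\mathbb R^d$ and attraction $v_i=\exp(\mathbf x_i^\top\boldsymbol\theta^*)$. For an assortment $S$, define
$$V(S)=\sum_{i\in S}v_i,\qquad F(S)=V(S)\,e^{\lambda^*g(S)},\qquad R(S)=\frac{F(S)}{1+F(S)}.$$
A user who is offered $S$ buys $i\in S$ with probability $v_i/(e^{-\lambda^*g(S)}+V(S))$. The reward $R(S)$ is the probability of a purchase, and $F(S)$ is the odds of a purchase. Let $S^*$ maximize $R$ over sets of size at most $K$, where $K\le N$.

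**Assumption 1 (Bounded diversity effect).** The function $g:2^{[N]}\to[0,1]$ is monotone and submodular, and $0\le\lambda^*\le1$.

Ann et al. impose the same bounds on $g$ and $\lambda^*$ in their regret analysis. As in their approximation theorem, we leave $\boldsymbol\theta^*$ unrestricted, so the attractions are arbitrary positive numbers. This includes any outside-option weight $v_0$, by dividing all attractions by $v_0$.

**Item-wise greedy construction.** Start from $S_0=\emptyset$. For $k=1,\dots,K$, obtain $S_k$ by adding an item $i\notin S_{k-1}$ that maximizes $R(S_{k-1}\cup\{i\})$, or equivalently $F(S_{k-1}\cup\{i\})$. Ties are broken arbitrarily. Write $G=S_K$.

**Approximation rate and regret.** Taking infima over instances that satisfy Assumption 1 and over greedy runs, define
$$\rho_K=\inf\frac{F(G)}{F(S^*)},\qquad \gamma_K(r)=\inf\Big\{\frac{R(G)}{R(S^*)}:R(S^*)=r\Big\}.$$
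A policy that offers $S^{(t)}$ in round $t$ has $\gamma$-approximate regret
$$\mathcal R^\gamma(T)=\sum_{t=1}^T\big[\gamma R(S^*)-R(S^{(t)})\big].$$

## 4. Main Results

### 4.1 Approximation Rate of the Item-wise Greedy Assortment

Multiplying all attractions by a common factor changes neither $G$ nor $S^*$. As the factor tends to zero, the ratio of rewards tends to the ratio of odds. A guarantee for all parameters is therefore a guarantee on the odds.

**Example 1 (Three items).** Let $K=2$ and $(v_1,v_2,v_3)=(1,e^{-\lambda^*},e^{-\lambda^*/2})$. Give the items scores $0$, $1$ and $1/2$, and let $g(S)$ be the largest score in $S$, with $g(\emptyset)=0$. Every singleton has odds $1$, so a slight increase in $v_3$ makes greedy start with item 3. However,
$$F(\{1,3\})=F(\{2,3\})=1+e^{\lambda^*/2},\qquad F(\{1,2\})=1+e^{\lambda^*}.$$
At $\lambda^*=1$ the ratio is $0.712\ldots<1-\frac1{e+1}$. It tends to zero as $\lambda^*\to\infty$, so any constant rate needs a bound like Assumption 1.

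Larger assortments give a stronger limit.

**Theorem 1 (Limit on the approximation rate).** For every $K\ge3$,
$$\rho_K\le1-\Big(1-\frac1{K-1}\Big)^{K-1}\le1-\frac1e+\frac1{e(K-1)}.$$
This holds even when $g$ is a weighted coverage function and greedy meets no ties.

**Discussion of Theorem 1.** On these instances greedy attains full diversity, and its entire loss is in relevance. It first takes a highly relevant item, which makes diversity valuable. It then fills every remaining slot with nearly irrelevant items, although relevant items would have provided the same coverage. The proof is in Appendix A. It also gives a version with bounded utilities and an outside option of weight $K$.

Our main result is that these instances are asymptotically the worst.

**Theorem 2 (Approximation guarantee).** Under Assumption 1, every greedy run satisfies
$$F(G)\ge\Big(1-\frac1e\Big)\Big(\frac{K-1}{K+1}\Big)^2F(S^*).$$

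**Discussion of Theorem 2.** The classical proof does not apply, because a step need not close a $1/K$ fraction of the remaining gap. We instead view the run as a path whose coordinates are the accumulated relevance and the missing diversity. Comparison with $S^*$ bounds the speed of this path from below. Comparison with items that greedy picks later shows that relevance cannot grow faster than the smallest speed seen so far.

A potential function then controls the path, except during excursions in which the speed is forced above its earlier minimum. The potential may drop temporarily there, so we bound each excursion as a whole. The proof is in Appendices B and C.

**Corollary 1 (Tight approximation rate).** Uniformly in $r\in(0,1)$,
$$\gamma_K(r)=\frac{\rho_K}{1-(1-\rho_K)r}=\frac{e-1}{e-r}+O(1/K).$$

*Proof.* Any instance can be scaled so that $F(S^*)=r/(1-r)$. If its ratio of odds is $\rho$, its ratio of rewards is then $\rho/(1-(1-\rho)r)$, which increases with $\rho$. Theorems 1 and 2 give $\rho_K=1-1/e+O(1/K)$. ∎

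**Discussion of Corollary 1.** The limiting rate takes the following values.

| Optimal purchase probability $r$ | $\to0$ | $0.1$ | $1/e$ | $0.5$ | $0.769$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\lim_{K\to\infty}\gamma_K(r)$ | $1-\frac1e$ | $0.656$ | $1-\frac1{e+1}$ | $0.775$ | $0.881$ | $0.945$ |

In the limit, the rate $1-\frac1{e+1}$ holds exactly when $r\ge1/e$. The sharper constant of Ann et al. requires $r$ to be at least about $0.769$. All of the limiting gain over $1-1/e$ comes from the saturation of the purchase probability.

### 4.2 Comparison with the Top-$K$ Assortment

Let $S^{\rm top}$ consist of the $K$ items with the largest attractions. This choice ignores diversity.

**Proposition 1.** Suppose Assumption 1 holds, and let $S$ be either $G$ or $S^{\rm top}$.

1. $F(S)\ge e^{-\lambda^*}F(S^*)$.
2. If $K\ge2$, $\|[\boldsymbol\theta^*,\lambda^*]\|_2\le1$ and all $\|\mathbf x_i\|_2\le1$, then $R(S)\ge(1-\frac1{e+1})R(S^*)$.
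3. Over all $K$ and all instances with $\lambda^*=\lambda$, the infimum of $F(G)/F(S^*)$ is $1-\lambda+O(\lambda^{3/2})$ as $\lambda\to0$.

**Discussion of Proposition 1.** The regret theorem of Ann et al. assumes the norm bounds in part 2, so our examples do not contradict it. Those bounds force every full assortment to sell with probability at least $K/(K+e)$, and the rate $1-\frac1{e+1}$ then needs no attention to diversity. Parts 1 and 3 show that, for a weak diversity effect, the worst case of greedy is no better to first order than that of $S^{\rm top}$. The proof is in Appendix D.

### 4.3 Regret Bound

We recall OFU-DMNL, allowing its parameter ball to have any radius $B$. Let $\mathbf z_i(S)=[\mathbf x_i,g(S)]$ and $\mathbf w^*=[\boldsymbol\theta^*,\lambda^*]$. The algorithm keeps an estimate $\mathbf w_t=[\hat{\boldsymbol\theta}_t,\hat\lambda_t]$ of norm at most $B$, a confidence radius $\alpha_t$, and a matrix $\mathbf H_t=\Lambda\mathbf I+\sum_{s<t}\mathcal G_s$ with $\Lambda>0$. Here $\mathcal G_s$ is the covariance, under $\mathbf w_{s+1}$, of the vector $\mathbf z$ of the option chosen in round $s$. The outside option has $\mathbf z=\mathbf 0$.

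If $\alpha_t\|[\mathbf 0,1]\|_{\mathbf H_t^{-1}}\ge\omega\hat\lambda_t/2$, the algorithm explores by offering a uniformly random set of size $K$. Otherwise it runs the greedy construction on
$$\tilde F_t(S)=\sum_{i\in S}\exp\big(\mathbf z_i(S)^\top\mathbf w_t+\alpha_t\|\mathbf z_i(S)\|_{\mathbf H_t^{-1}}\big).$$
Let $\mathcal E$ be the event that $\|\mathbf w_t-\mathbf w^*\|_{\mathbf H_t}\le\alpha_t$ for all $t$.

**Theorem 3 (Linear approximate regret).** Fix $r\in(0,1)$ and $\gamma>\frac{e-1}{e-r}$. For every sufficiently large $K$, there are $\omega>0$ and a time-invariant instance satisfying Assumption 1 such that:

- $d=1$, the features are distinct points of $[-1,1]$, $\lambda^*=1$ and $R(S^*)=r$;
- $g$ is $\omega$-strict submodular and is not constant on sets of size $K$;
- OFU-DMNL, run with this $\omega$, with $B=\|\mathbf w^*\|_2$ and with any $\alpha_t=o(\sqrt t)$, satisfies $\liminf_{T\to\infty}\mathcal R^\gamma(T)/T>0$ almost surely on $\mathcal E$.

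**Discussion of Theorem 3.** The standard radii are polylogarithmic in $t$ and are chosen so that $\mathcal E$ has high probability (Lee and Oh, 2025). The instance meets the non-degeneracy and strict submodularity assumptions of Ann et al. Only the unit bound on $\|\mathbf w^*\|_2$ is relaxed.

Factors below the threshold are attainable by item-wise policies. Suppose greedy is run with estimated parameters, where $\hat\lambda\in[0,1]$ and the estimated log-odds of all assortments are within $\varepsilon$ of the true ones. Its output then has true odds at least $e^{-2\varepsilon}\rho_KF(S^*)$. The proof of Theorem 3 is in Appendix E.

## 5. Conclusion

We have determined the worst-case rate of the item-wise greedy construction in the DMNL model, up to $O(1/K)$, at every optimal purchase probability. The result corrects the reported guarantee at low purchase probabilities and gives the largest possible improvement at high ones.

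The limit concerns this construction, and not all efficient algorithms. We have not determined $\rho_K$ exactly at fixed $K\ge2$. We conjecture that $\rho_K\ge1-1/e$ for all $K$.

# Appendix

## A. Proof of Theorem 1

**Lemma A.1.** Let $\lambda\in(0,1]$, and let $n\ge1$, $m\ge2$ and $1\le p\le m$ be integers. Define $W>0$ by $(W+\lambda)(1-1/m)^p=W$. Suppose $0<\varepsilon<m/n-W-\lambda$. Then there is a coverage instance with $\lambda^*=\lambda$ and $K=n+m$ on which
$$\frac{F(G)}{F(S^*)}\le\frac{1+\varepsilon+W(1-p/m)}{1+W}.$$

*Proof.* For $k\in[p]$, put $\delta_k=\frac{W+\lambda}m(1-\frac1m)^{k-1}$. These numbers sum to $\lambda$. Each item has a region in the unit square, and $g(S)$ is the area covered by $S$. The items are:

- $n$ *anchors*, with attraction $1/n$ and empty regions;
- $m$ *rows*, with attraction $W/m$, whose regions are disjoint horizontal strips of area $1/m$;
- $p$ *columns*, with attraction $\varepsilon/m$, whose regions are disjoint vertical strips of areas $\delta_1/\lambda,\dots,\delta_p/\lambda$.

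Greedy first takes all the anchors. Indeed, suppose it holds only anchors, of total attraction $V\le1-1/n$. A row or column has an attraction $x$ and a gain $y$ in $\lambda g$ with $x+y<1/n$. Hence
$$\log\frac{V+1/n}{V+x}\ge\frac{1/n-x}{V+1/n}>y,$$
and another anchor is strictly better.

Next, suppose greedy holds the anchors and columns $1,\dots,k-1$. The uncovered area is $(m\delta_k-W)/\lambda$, and $V\ge1$. A row therefore increases $\log F$ by less than $W/m+(m\delta_k-W)/m=\delta_k$. Column $k$ increases it by more than $\delta_k$, and by more than any later column does.

Thus greedy takes all the columns, followed by $m-p$ rows. Its odds are at most $(1+\varepsilon+W(1-p/m))e^\lambda$. The anchors and all the rows together have odds $(1+W)e^\lambda$. ∎

*Proof of Theorem 1.* Take $\lambda=1$, $n=1$ and $p=m=K-1$. Then $W/(1+W)=(1-1/m)^m<1/e$, so $W+1<2\le m$ and Lemma A.1 applies. No ties occur. Letting $\varepsilon\to0$ gives
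$$\rho_K\le\frac1{1+W}=1-(1-1/m)^m.$$
The second inequality of the theorem follows from $(1-1/m)^{m-1}\ge1/e$. ∎

**Remark A.1.** The choice $n=\lfloor K/3\rfloor$ and $p=m=K-n$ gives the limiting bound $(1+\varepsilon)(1-1/e)$. For fixed $\varepsilon<0.4$ and $r$, all attractions are then $\Theta(1/K)$. Equivalently, the outside option has weight $K$ and the utilities are bounded independently of $K$.

## B. Proof of Theorem 2

Throughout Appendices B and C, let
$$X=\frac e{e-1}=1.58197\ldots,\qquad c=X-1=\frac Xe,\qquad \ell(V)=(\log V)^+,$$
$$\beta(V)=\begin{cases}V-1,&0\le V\le1,\\ V\log V,&V\ge1,\end{cases}\qquad A(V)=X-V+\beta(V),\qquad \sigma(V,y)=\log\frac{X-V+y}{A(V)}.$$
Then $A=c$ on $[0,1]$ and $A'=\ell$. We also use
$$\kappa(V,h)=\frac{1+h}{X+Vh},\qquad\text{for which}\qquad\frac{\partial\kappa}{\partial h}=\frac{X-V}{(X+Vh)^2}.\tag{B.1}$$

### B.1 Technical Lemmas

**Lemma B.1.** If $V>0$ and $\beta(V)\le y\le V$, then $\sigma=\sigma(V,y)$ lies in $[0,1]$ and satisfies $\sigma+e^\sigma\ell(V)\ge y/V$.

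*Proof.* The first claim follows from $c\le A(V)\le X-V+y\le X$. Substituting $y=A(V)e^\sigma-X+V$ gives
$$V\big(\sigma+e^\sigma\ell(V)\big)-y=\big[\sigma-c(e^\sigma-1)\big]+\begin{cases}(1-V)(1-\sigma),&V\le1,\\ (V-1)(\sigma+e^\sigma-1),&V\ge1.\end{cases}$$
The bracket is concave in $\sigma$ and vanishes at $0$ and $1$. So both terms are nonnegative. ∎

The next lemma is proved in Appendix C.

**Lemma B.2 (Excursions).** Let $0\le V_1<V_2$ and $0<h_1\le1$. Put $w=V_1h_1$ and $a=X+w$. Let $h$ be a continuous, piecewise affine function on $[V_1,V_2]$ with
$$h(V_1)=h_1,\qquad Vh\ge w,\qquad Vh>\beta(V),\qquad aVh'\le w-Vh.\tag{B.2}$$
Let $V_w\ge1$ solve $\beta(V_w)=w$. Define $Q(V)=(a-V)\sigma(V,w)$ for $V\le V_w$, and $Q(V)=0$ otherwise. Then $E(V_2)\ge0$, where
$$E(U)=Q(V_1)-Q(U)+a\log\frac{X+\max\{w,\beta(U)\}}a-a\int_{V_1}^U\kappa(V,h(V))\,dV.$$

We can now prove a continuous version of Theorem 2.

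**Lemma B.3 (Continuous greedy paths).** Let $(V(\tau),h(\tau))$, $0\le\tau\le L$, be a piecewise $C^1$ parametrization of a polygonal line, with $V(0)=0$, $\dot V>0$, $\dot h\le0$ and $h\le1$. Let $q$ be a positive, nonincreasing, right-continuous step function. Put
$$s=\dot V-V\dot h,\qquad m(\tau)=L-\int_0^\tau\frac{\dot V}q,\qquad w=mq+V-X.$$
Assume that:

- (a) $\dot V\le q\le s$;
- (b) $(X+w)s\ge q(X+Vh)$;
- (c) $Vh\le w$ at time $0$ and at every jump of $q$.

Then $h(L)\le\log V(L)$.

*Proof.* Suppose not. By monotonicity, $h>\log V$ throughout, and so $Vh>\beta(V)$ throughout. Define the continuous function
$$\Psi(\tau)=L-\tau-m\,\sigma(V,Vh).$$
Then $\Psi(0)=0$.

By (a), $m\ge L-\tau\ge0$. The function $w$ is constant between jumps of $q$ and does not increase at a jump. An *excursion* is a maximal interval on which $Vh>w$. There are finitely many excursions. By (c), $q$ and $w$ are constant on each of them. Each begins with $Vh=w$, and it ends with $Vh=w$ unless it lasts until time $L$.

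*Outside excursions.* Here $mq=X-V+w\ge X-V+Vh>0$. Differentiating gives
$$\dot\Psi=-1+\frac{\dot V\sigma}q+\frac m{X-V+Vh}\big(s-\dot Vh+\dot Ve^\sigma\ell\big).$$
The last factor is nonnegative, because $s\ge\dot V$ and $h\le1$. By (a) and Lemma B.1,
$$\dot\Psi\ge-1+\frac{s+\dot V(\sigma+e^\sigma\ell-h)}q\ge0.$$

*During an excursion.* Let it run from $(V_1,h_1)$ at time $\tau_1$ to $(V_2,h_2)$ at time $\tau_2$, and put $a=X+w$. We have $h_1>0$, since otherwise $Vh$ could not increase. By (a) and (b),
$$-V\dot h=s-\dot V\ge s-q\ge\frac{q(Vh-w)}a\ge\frac{\dot V(Vh-w)}a.$$
So (B.2) holds. Integrating (b) gives
$$q(\tau_2-\tau_1)\le a\int\frac{dV-V\,dh}{X+Vh}=a\int_{V_1}^{V_2}\kappa(V,h)\,dV-a\log\frac{X+V_2h_2}a.$$
Since $V_2h_2\ge w$ and $V_2h_2>\beta(V_2)$, Lemma B.2 yields
$$q(\tau_2-\tau_1)\le Q(V_1)-Q(V_2),\tag{B.3}$$
with strict inequality if $V_2h_2>w$.

At an endpoint where $Vh=w$, we have $q\Psi=q(L-\tau)-Q(V)$. If $V_2h_2=w$, then (B.3) says that $\Psi(\tau_2)\ge\Psi(\tau_1)$. By induction, $\Psi\ge0$ at all times with $Vh\le w$.

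If the path ends with $Vh>w$, apply the strict form of (B.3) to its last excursion. As $Q\ge0$, this gives $q(L-\tau_1)<Q(V_1)$, so $\Psi(\tau_1)<0$. If the path ends with $Vh\le w$, then $m(L)>0$ and $\sigma>0$, so $\Psi(L)<0$. Both cases are contradictions. ∎

### B.2 Proof of Theorem 2

The case $K=1$ is trivial. Let $K\ge2$ and $\alpha=\frac{K-1}{K+1}$. Scale the attractions so that $\alpha V(S^*)=X$. Number the items so that $S_k=[k]$, and define
$$V_k=V(S_k),\qquad h_k=\lambda^*\big(g(S^*)-g(S_k)\big),\qquad\delta_k=h_{k-1}-h_k,$$
$$s_k=V_ke^{\delta_k}-V_{k-1},\qquad q_k=\min_{i\le k}s_i.$$
Assumption 1 gives $h_k\le1$, $\delta_k\ge0$ and $\sum_k\delta_k\le1$.

**Consequences of the greedy rule.** Let $i\notin S_{k-1}$ and $\delta=\lambda^*g(i\mid S_{k-1})$. Since item $k$ is at least as good as item $i$,
$$s_k\ge(V_{k-1}+v_i)e^\delta-V_{k-1}\ge v_ie^\delta+V_{k-1}\delta.\tag{B.4}$$
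Apply this to item $k$ at each of the steps $1,\dots,k$. By submodularity,
$$v_ke^{\delta_k}\le q_k.\tag{B.5}$$

Now sum (B.4) over $i\in S^*\setminus S_{k-1}$. The gains $\delta$ sum to at least $h_{k-1}$, so
$$V(S^*)+V_{k-1}h_{k-1}\le V(S^*\cap S_{k-1})+|S^*\setminus S_{k-1}|\,s_k\le Ks_k+\sum_{i<k}(v_i-s_k)^+.$$
For $i<k$, the quantity $s_kv_i(1/q_k-1/q_i)$ is nonnegative. It is also at least $v_i-s_k$, because $s_k\ge q_k$ and $v_i\le q_i$. Therefore
$$V(S^*)+V_{k-1}h_{k-1}\le M_ks_k,\qquad M_k:=K+\sum_{i<k}v_i\Big(\frac1{q_k}-\frac1{q_i}\Big)\ge K.\tag{B.6}$$

**A continuous path.** Represent step $k$ by the segment
$$V=V_{k-1}+yv_k,\qquad h^\circ=h_{k-1}-y\delta_k,\qquad0\le y\le1,$$
traversed at rate $\dot y=s_k/(v_k+V\delta_k)$. On this segment, set $q=q_k$ and $h=h^\circ-(1-\alpha)$. Let $L$ be the total duration of the $K$ segments. We check the conditions of Lemma B.3.

On segment $k$ we have $s=s_k\ge q_k$. Moreover,
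$$s_k=v_ke^{\delta_k}+V_{k-1}(e^{\delta_k}-1)\le e^{\delta_k}(v_k+V_{k-1}\delta_k),$$
so $\dot y\le e^{\delta_k}$. Together with (B.5), this proves (a). It also shows that
$$L\ge\sum_ke^{-\delta_k}\ge K-1.$$

For (b), note that on segment $k$,
$$\frac{X+w}q=m+\frac Vq=M_k-K+L\ge M_k-1\ge\alpha(M_k+1).$$
Also, $Vh^\circ\le V_{k-1}h_{k-1}+v_k\le V_{k-1}h_{k-1}+s_k$. Using (B.6) and $h^\circ\le1$, we obtain
$$\frac{(X+w)s}q\ge\alpha(M_k+1)s_k\ge\alpha\big(V(S^*)+Vh^\circ\big)\ge X+Vh.$$

Finally, $s=q$ on the first segment and on any segment that begins with a jump of $q$. On those segments (b) gives $Vh\le w$, which proves (c).

**Conclusion.** Lemma B.3 gives $h_K-(1-\alpha)\le\log V_K$. Hence
$$\frac{F(G)}{F(S^*)}=\frac{V_Ke^{-h_K}}{V(S^*)}\ge\frac{\alpha e^{-(1-\alpha)}}X\ge\alpha^2\Big(1-\frac1e\Big).\qquad∎$$

## C. Proof of Lemma B.2

We have $E(V_1)=0$. Writing $\sigma=\sigma(V,w)$, differentiation gives
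$$E'(V)=\begin{cases}1+\sigma+e^\sigma\ell(V)-a\kappa(V,h),&V<V_w,\\ a\big[\kappa(V,\log V)-\kappa(V,h)\big],&V>V_w.\end{cases}\tag{C.1}$$
Derivatives at the ends of an interval are one-sided. Since $a\kappa(V,w/V)=1+w/V$, Lemma B.1 shows that
$$E'(V)\ge a\big[\kappa(V,w/V)-\kappa(V,h)\big]\qquad\text{on }[V_1,V_w].\tag{C.2}$$
By (B.1), it follows that $E'\ge0$ for $V\ge X$. We may therefore assume $V_2\le X$.

Put $V_0=\max\{1,V_1\}$ and $V_*=\min\{X,e^{h_1}\}$. By (B.2), $h$ is nonincreasing and $V_2\le V_*$. Also $V_w\le e^{h_1}$, because $\beta(e^{h_1})=h_1e^{h_1}\ge w$.

Let $\bar E$ be the function $E$ with $h$ replaced by the constant $h_1$. It satisfies (C.1) and (C.2) with $h=h_1$, so $\bar E'(V_1)\ge0$. By (B.1),
$$E(V_2)\ge\bar E(V_2).$$
Steps 1–3 show that $\bar E(V_2)\ge0$, apart from a small possible deficit when $V_1$ is small. Step 4 covers that deficit using the last condition in (B.2).

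We will use the concave function $j(p)=\log(1+p/c)-p$, which vanishes at $0$ and $1$. It satisfies
$$j(1-z)=z+\log\Big(1-\frac zX\Big)=\frac ze-\sum_{n\ge2}\frac{z^n}{nX^n},\qquad\sum_{n\ge2}\frac1{nX^n}=\frac1e.$$
Bounding the higher powers of $z$ by $z^2$ or by $z^3$ gives, on $[0,1]$,
$$j(p)\ge\frac{p(1-p)}e,\qquad j(1-z)\ge0.3678z-0.1998z^2-0.1681z^3.\tag{C.3}$$

### Step 1: The range $V\le1$

Suppose $V_1<1$. For $V\in[V_1,1]$, write
$$D=1-V_1,\qquad z=V-V_1,\qquad u=1-V=D-z.$$
Here $\sigma=j(u+w)+u+w$ and $a=X+Vh_1-h_1z$. Thus (C.1) becomes
$$\bar E'(V)=j(u+w)+(1-h_1)u+h_1z\big(\kappa(V,h_1)-1\big).\tag{C.4}$$

Let $E_1$ denote $\bar E$ for the same $V_1$ but with $h_1=1$, and hence $w=V_1$. Expanding a geometric series gives
$$\kappa(V,1)-1=\frac2{X+1-u}-1\ge-0.2255+0.3u+0.116u^2.$$
Integrating (C.4) and using (C.3), we get
$$E_1(1)\ge D^2(0.071-0.017D-0.033D^2)\ge0.$$
This lower bound, divided by $D$, is concave and exceeds $0.02$ at $D=3/8$ and $D=1$. Hence
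$$E_1(1)\ge0.02D\qquad\text{if }D\ge3/8.\tag{C.5}$$

For general $h_1$, concavity gives $j(u+w)\ge h_1j(1-z)+(1-h_1)j(u)$. Moreover,
$$h_1\big[\kappa(V,1)-\kappa(V,h_1)\big]=\frac{(1-h_1)h_1(X-V)}{(X+V)(X+Vh_1)}\le(1-h_1)\frac{X-V}{(X+V)^2}.$$
The last fraction is convex on $[0,1]$. It lies below its chord, and so is at most $0.09+0.55u$. Therefore
$$\bar E'\ge h_1E_1'+(1-h_1)\big[\log(1+u/c)-z(0.09+0.55u)\big].$$
By concavity of the logarithm,
$$\int_0^D\log(1+u/c)\,du\ge D^2\int_0^1\log(1+u/c)\,du=cD^2.$$
Since $c-0.09/2-0.55/6>0.44$, we conclude that
$$\bar E(1)\ge h_1E_1(1)+0.44(1-h_1)D^2\ge0.\tag{C.6}$$

By (C.1), $\bar E'$ is concave on $[V_1,1]$, and it is nonnegative at $V_1$. So $\bar E$ first rises and then possibly falls. It is nonnegative at both ends, and hence throughout. This proves the lemma when $V_2\le1$. From now on, $V_2\in[V_0,V_*]$.

### Step 2: Reduction to the endpoint $V_*$

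Let $V_3=\min\{V_w,X\}$. We first check that $\bar E'$ is concave on $[V_0,V_3]$. Put $\varphi=\ell/A$. Since $A\ge V\ell\ge V\ell^2$ on $[1,X]$,
$$\varphi'=\frac1{VA}-\varphi^2\ge0,\qquad\varphi''=-\frac1{V^2A}-\frac\ell{VA^2}-2\varphi\varphi'\le0.$$
It follows that $e^\sigma\ell=(a-V)\varphi$ is concave, and that $\sigma''=-(a-V)^{-2}-\varphi'\le0$. As $\kappa(V,h_1)$ is convex in $V$, the claim follows from (C.1).

Let $U$ be the first point of $[V_0,V_3]$ where $\bar E'\ge0$, if there is one. We claim that $\bar E(U)\ge0$. This is already known if $U=V_0$.

Otherwise $V_1<1$ and $\bar E'(1)<0$. With $\mu=X/(X+h_1)$, (C.3) and (C.4) give
$$\bar E'(1)\ge\frac{h_1}e\big[V_1(1-h_1V_1)-\mu D\big].$$
If $V_1\ge5/8$, then
$$V_1(1-h_1V_1)\ge\tfrac58(2-h_1)D\ge\mu D,$$
where the last step holds because $\mu$ is convex in $h_1$ and the inequality is true at $h_1=0$ and $h_1=1$. This would contradict $\bar E'(1)<0$.

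So $D>3/8$, and (C.5) and (C.6) give $\bar E(1)\ge0.02D$. Using $1-h_1V_1\ge D$ and $h_1\mu\le X/(X+1)$, we also have
$$-w\bar E'(1)\le\frac{Dh_1^2V_1(\mu-V_1)}e\le\frac{D(h_1\mu)^2}{4e}\le0.035D.$$
Now $U-1\le V_w-1\le w$, and $\bar E'$ lies above its chord on $[1,U]$. Thus
$$\bar E(U)\ge\bar E(1)+\frac w2\bar E'(1)\ge0.02D-0.0175D>0,$$
as claimed.

By concavity of $\bar E'$, the function $\bar E$ falls until $U$, then rises, and then possibly falls again. If $U$ does not exist, it only falls.

- If $V_w\ge X$, then $\bar E'(X)\ge0$ by (C.2). So $U$ exists, there is no second fall, and the lemma is proved.
- If $V_w<X$, then $\bar E$ is nonincreasing on $[V_w,V_*]$ by (C.1) and (B.1).

We may therefore assume $V_w<X$, in which case
$$\bar E(V_2)\ge\min\{0,\bar E(V_*)\}.\tag{C.7}$$

### Step 3: The value at $V_*$

For $V\ge1$, the derivative of $\log(X+\beta(V))$ is $\kappa(V,\log V)$. The definition of $\bar E$ therefore gives
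$$\frac{\bar E(V_*)}a=\frac{\bar E(V_0)}a+P(w)-\Delta(h_1),\tag{C.8}$$
where
$$P(w)=\frac{X+w-V_0}{X+w}\,\sigma(V_0,w)-\log\frac{X+w}{X+\beta(V_0)}=\int_{\beta(V_0)}^w\frac{V_0\,\sigma(V_0,y)}{(X+y)^2}\,dy,$$
$$\Delta(h_1)=\int_{V_0}^{V_*}\big[\kappa(V,h_1)-\kappa(V,\log V)\big]\,dV=\int_{\log V_0}^{h_1}\int_{V_0}^{\min\{X,e^\eta\}}\frac{X-V}{(X+V\eta)^2}\,dV\,d\eta.$$
Both functions are increasing. Since $X-V\le c/V$ for $V\ge1$,
$$\Delta(h_1)\le\int_{\log V_0}^{h_1}\frac{c\,(\eta-\log V_0)}{(X+V_0\eta)^2}\,d\eta.\tag{C.9}$$

**Case 1: $V_1\ge1$.** The function $A(V)/V$ decreases from $c$ on $[1,X]$. For $\log V_0\le\eta\le1$, this and $j\ge0$ give
$$\sigma(V_0,V_0\eta)\ge\log\Big(1+\frac{\eta-\log V_0}c\Big)\ge\eta-\log V_0.$$
Substitute $y=V_0\eta$ in the integral for $P$ and compare with (C.9). This gives $P(w)\ge\Delta(h_1)$, so $\bar E(V_*)\ge0$.

In the remaining cases $V_0=1$. Direct evaluation gives
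$$P(0.4)=0.0337\ldots,\qquad\Delta(1)=2\log\frac{2X}{X+1}-\log(1+\log X)=0.0290\ldots$$
The integrand of $P$, divided by $y$, is decreasing, so $P(w)/w^2$ is decreasing. Together with (C.9), this yields
$$P(w)\ge0.21w^2\quad(0\le w\le0.4),\qquad\Delta(h_1)\le\min\{0.03,\ 0.12h_1^2\}.\tag{C.10}$$

**Case 2: $0.4\le V_1<1$.** If $w\ge0.4$, then $P(w)>\Delta(h_1)$ and $\bar E(V_*)\ge0$. Otherwise $a<2$, and (C.6), (C.8) and (C.10) give
$$\frac{\bar E(V_*)}a\ge0.21\,\Gamma-\Delta(h_1),\qquad\Gamma:=(1-h_1)(1-V_1)^2+h_1^2V_1^2.$$
For $h_1<1$, the Cauchy–Schwarz inequality gives $1/\Gamma\le h_1^{-2}+(1-h_1)^{-1}$. There are three ranges.

- If $h_1\le1/2$, this implies $\Gamma\ge\frac23h_1^2$.
- If $1/2\le h_1\le3/4$, it implies $\Gamma\ge1/6$, by convexity of the upper bound on $1/\Gamma$.
- If $h_1\ge3/4$, then $\Gamma$ increases with $V_1$ on $[0.4,1]$. So $\Gamma\ge0.36(1-h_1)+0.16h_1^2\ge0.16$.

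In each range $0.21\,\Gamma\ge\Delta(h_1)$ by (C.10). Hence $\bar E(V_*)\ge0$.

**Case 3: $V_1<0.4$.** Here $D>0.6$ and $a\le X+V_1<2$. Also,
$$P(w)\ge h_1^2P(V_1)\ge h_1P(V_1)-0.034(1-h_1),\qquad\Delta(h_1)\le h_1\Delta(1)+0.03(1-h_1).$$
By (C.6) and (C.8),
$$\frac{\bar E(V_*)}a\ge h_1\Big[\frac{E_1(1)}{X+V_1}+P(V_1)-\Delta(1)\Big]+(1-h_1)(0.22\cdot0.36-0.064).$$
The last term is nonnegative. By (C.8) with $h_1=1$, the bracket equals $E_1(X)/(X+V_1)$. That identity applies because $V_1<\beta(X)$.

Put $\zeta=V_1/(X+V_1)\ge V_1/2$. From the definition of $E_1$,
$$\begin{aligned}\frac{E_1(X)}{X+V_1}&=\frac X{X+V_1}+\log\frac{X(1+\log X)}{X+V_1}-2\log\frac{2X}{X+V_1}\\&=\big[-\zeta-\log(1-\zeta)\big]-\big[\log4-1-\log(1+\log X)\big].\end{aligned}$$
The first bracket is at least $\zeta^2/2$, and the second equals $0.00876\ldots$ Therefore
$$\frac{\bar E(V_*)}a\ge h_1\Big(\frac{V_1^2}8-0.0088\Big).\tag{C.11}$$

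By (C.7), the lemma is now proved unless $V_1<0.28$.

### Step 4: Small $V_1$

Let $V_1<0.28$ and $\chi(V)=h_1-h(V)$. The last condition in (B.2) reads $a\chi'+\chi\ge h_1z/V$, with $z=V-V_1$. For $V\le1$, integrating and using $e^{-x}\ge1-x$ gives
$$\chi(V)\ge\frac{h_1}{aV}\int_0^ze^{-(z-y)/a}\,y\,dy\ge\frac{h_1z^2}V\Big(\frac1{2a}-\frac1{6a^2}\Big)\ge\frac{5h_1z^2}{24V},$$
since $z\le1\le a\le2$.

The function $\phi(V)=\frac{X-V}{V(X+V)^2}$ is decreasing and convex on $(0,1]$, being a product of positive, decreasing, convex functions. By (B.1) and Jensen's inequality with weight $z^2$,
$$\frac{E(V_2)-\bar E(V_2)}a\ge\frac{5h_1}{24}\int_{V_1}^1z^2\phi(V)\,dV\ge\frac{5h_1D^3}{72}\,\phi\Big(1-\frac D4\Big)\ge0.011\,h_1D^3.$$
The last step uses $1-D/4\le0.82$ and $\phi(0.82)>0.16$.

Finally, $D^3\ge1-3V_1+2V_1^2$, so
$$0.011D^3+\frac{V_1^2}8-0.0088\ge0.0022-0.033V_1+0.147V_1^2>0,$$
as this quadratic has negative discriminant. Combined with (C.7) and (C.11), this gives $E(V_2)\ge0$. ∎

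## D. Proof of Proposition 1

**Part 1.** At step $k$, one of the $k$ most attractive items is still available. So greedy increases $F$ by at least the $k$-th largest attraction. For both choices of $S$,
$$F(S)\ge V(S^{\rm top})\ge V(S^*)\ge e^{-\lambda^*}F(S^*).$$

**Part 2.** Let $b=\|\boldsymbol\theta^*\|_2$. Then $F(S)\ge2e^{-b}$, and part 1 gives
$$\frac{R(S)}{R(S^*)}=1-\frac{1-F(S)/F(S^*)}{1+F(S)}\ge1-\frac{1-e^{-\lambda^*}}{1+2e^{-b}}.$$
It suffices to show that $(e+1)e^{-\lambda^*}+2e^{-b}\ge e$. Using tangent lines at $\lambda^*=0.8$ and $b=0.6$, and then $b^2+(\lambda^*)^2\le1$, the left side is at least
$$1.67(1.8-\lambda^*)+1.09(1.6-b)\ge4.75-\sqrt{1.67^2+1.09^2}>2.75>e.$$

**Part 3.** Part 1 gives the lower bound $1-\lambda$. For the upper bound, apply Lemma A.1 with $n=1$ and $p=\lceil\sqrt\lambda\,m\rceil$. As $m\to\infty$ and $\varepsilon\to0$, we have $W\to\lambda/(e^{\sqrt\lambda}-1)$. The bound of the lemma tends to
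$$1-\frac{\lambda^{3/2}}{e^{\sqrt\lambda}-1+\lambda}=1-\lambda+O(\lambda^{3/2}).\qquad∎$$

## E. Proof of Theorem 3

**The instance.** Take the instance of Theorem 1, scaled so that $R(S^*)=r$. For large $K$ and small $\varepsilon$, it has $R(G)<\gamma r$, and all greedy choices are strict. We modify it in three ways.

1. Add many items with empty regions and very small attractions. They affect neither $G$ nor the optimum. We add enough that a uniformly random set of size $K$ has mean reward below $R(G)$. Now $g$ is not constant on sets of size $K$.
2. Perturb the attractions slightly, so that they are distinct.
3. Replace $g$ by $g_\xi=(1-e^{-\xi g})/\xi$ for a small $\xi>0$.

The function $g_\xi$ takes values in $[0,1]$, and
$$g_\xi(i\mid S)=e^{-\xi g(S)}\,\frac{1-e^{-\xi g(i\mid S)}}\xi.$$
It is therefore monotone and $\omega$-strict submodular with $\omega=1-e^{-\xi g_0}$, where $g_0$ is the smallest positive difference between two values of $g$.

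Rescale the attractions to restore $R(S^*)=r$. Set $\theta^*=\max_i|\log v_i|$ and $x_i=(\log v_i)/\theta^*$. For small perturbations, all the strict inequalities above persist.

Let $\mu>0$ be the smallest margin in $\log F$ by which a greedy choice beats an alternative. As $\xi\to0$, we have $\omega\to0$, while $B$ stays bounded and $\mu$ stays bounded away from zero. Fix $\xi$ so that $2\omega B<\mu$.

**The algorithm on this instance.** The covariance $\mathcal G_s$ is the sum of $p_ip_j(\mathbf z_i-\mathbf z_j)(\mathbf z_i-\mathbf z_j)^\top$ over unordered pairs of options, where the $p_i$ are choice probabilities. These probabilities are bounded below in terms of $B$ and $K$. For two offered items, $\mathbf z_i-\mathbf z_j=[x_i-x_j,0]\ne\mathbf 0$. Hence, for some constant $C>0$,
$$\mathbf H_t\succeq C(t-1)\,[1,0][1,0]^\top,\qquad\text{and so}\qquad\alpha_t\|[1,0]\|_{\mathbf H_t^{-1}}\to0.$$

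In a round without exploration, $\alpha_t\|[0,1]\|_{\mathbf H_t^{-1}}<\omega B/2$. On $\mathcal E$, every nonempty $S$ then satisfies
$$|\log\tilde F_t(S)-\log F(S)|\le2\alpha_t\max_{i\in S}\|\mathbf z_i(S)\|_{\mathbf H_t^{-1}}\le\omega B+o(1).$$
This is eventually less than $\mu/2$. From then on, every round without exploration offers $G$.

The exploration rounds offer independent uniform sets, whose mean reward is below $R(G)$. By the strong law of large numbers, almost surely on $\mathcal E$,
$$\liminf_{T\to\infty}\frac{\mathcal R^\gamma(T)}T\ge\gamma r-R(G)>0.\qquad∎$$
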